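# Deciding unbounded unlinkability of stateful symmetric-key protocols under confinement and erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unlinkability in the symbolic model, for unboundedly many sessions and identities, of protocols that update their keys by hash chains or ratchets. Existing methods for such protocols are incomplete, and we give an exact one. It applies when the long-term secrets are per-identity symmetric keys used only as keys, and the persistent memory consists of such keys and a finite control. Messages are untyped, branching may be hidden, and all other cryptography is given by an arbitrary equational theory.

We use two conditions: sessions connected by shared keyed values form groups of a given bounded size (*confinement*), and a discarded key is never recomputed (*erasure*). The conjunction of these conditions and unlinkability reduces exactly to finitely many questions about a few sessions and to a coverability problem without messages. Any failure therefore occurs within a computable number of steps that does not depend on the theory. Both conditions, and unlinkability under them, are decidable for subterm convergent destructor theories and for pure exclusive or. The problem is not primitive recursive, and it becomes undecidable if either condition is dropped.

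## 1. Introduction

A protocol is unlinkable when an attacker cannot tell that several sessions belong to one user. This property is expected of RFID tags, passports and phones. In symbolic models it is usually stated as an equivalence between the real system and an ideal one in which each user runs once [1].

Such equivalences are hard to verify for unboundedly many sessions. Hirschi, Baelde and Delaune [12] showed that two conditions, frame opacity and well-authentication, suffice for stateless two-party protocols. They listed several limits of this method. It is not complete, and it excludes state, so that the key update of the LAK protocol had to be removed. It also fails on PACE once exponentiation is modelled faithfully. Baelde, Delaune and Moreau [4] later gave sufficient conditions that allow state and readers with a central database.

State raises a specific difficulty. An attack may need many harmless sessions that only move the keys, and the keys grow without bound as terms. Neither a fixed number of sessions nor a fixed size of messages will do.

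**Our contribution.** We consider protocols whose long-term secrets are per-identity keys, used only for ideal encryption, keyed hashing and key derivation. Each role stores finitely many keys and a finite control. Within a session it may compute in any equational theory and may hide its branching behind decoy messages. Sessions may be concurrent or sequential. We treat both the identity-specific readers of [12] and central readers in the style of [4].

- We separate cryptography from state exactly (Theorem 1). Whether a protocol satisfies our two conditions and is unlinkable depends only on the behaviour of small groups of sessions, and on how these groups can be scheduled. This gives a computable bound on the length of a shortest failure, valid in every theory.
- For subterm convergent destructor theories and for pure exclusive or, one can decide whether the two conditions hold and, if so, whether the protocol is unlinkable (Theorem 2).
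- This problem is not primitive recursive, and without either condition unlinkability is undecidable (Theorem 3).

We know of no earlier decision procedure for unlinkability of stateful protocols with unboundedly many sessions.

**Our conditions.** Connect two sessions when they compute or accept the same keyed value. A protocol is *c-confined* if the connected groups never exceed $c$ sessions. Challenge-response protocols typically aim at $c=2$. Unlike well-authentication, confinement does not ask that partners have an honest conversation. A protocol is *erasing* if a key that has left the memory of every role never comes back.

Both conditions speak about all executions. They need no separate proof, because the reduction that handles unlinkability handles them too.

**Some related work.** Besides [12, 4], unbounded unlinkability has been proved with refinements of ProVerif [3, 6], which may fail or diverge. Trace equivalence is decidable for boundedly many sessions [5], and we use this result. Session bounds for equivalence are known for stateless, simple, type-compliant protocols with acyclic dependencies over standard primitives [7, 8, 9]. Dynamic tags give such bounds for trace properties by changing the protocol [2].

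Several ingredients have precedents. Confinement is close to the implicit disjointness of Küsters and Tuengerthal [14], a hypothesis of their composition theorem. Letting the attacker simulate other sessions is the usual hybrid argument of that literature. Erasure resembles the memoizing condition for uninterpreted programs [16]. D'Osualdo and Stutz [10] use well-structured systems to decide reachability properties, together with membership in their class, for messages of bounded size. Our coverability argument is the standard one for broadcast protocols [11].

**Outline.** Sections 2 and 3 give the model. Section 4 states the conditions and the main theorem, and Section 5 derives the decision procedure. Section 6 treats examples and Section 7 proves the negative results. The main theorem is proved in the appendix.

## 2. Modelling protocols

### 2.1. Term algebra

As in [12], we take an infinite set of names, a finite signature of constructors and destructors, a non-degenerate equational theory and a computation relation. All symbols are public. A *message* is a ground constructor term modulo the equations. Each symbol denotes a partial function on messages, which is total for constructors.

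We only use that distinct names are distinct messages, and that these functions commute with permutations of names. Say that a message is *built from* a finite set $X$ of names if it is obtained from $X$ by applying symbols. Two facts follow.

- **(A1)** An injective renaming of $X$ extends to the messages built from $X$. It preserves and reflects equalities and the success of applications.
- **(A2)** A name built from $X$ belongs to $X$. Otherwise, swapping it with a fresh name would both fix it and move it.

### 2.2. Long-term keys

A *key* has the form $\mathsf{next}^j(a)$, where $a$ is a key atom and $j\ge0$. Keys are not messages. Keyed primitives are ideal, and we present them by a lazily filled *table* of *entries*. Below, $\kappa$ is a key and $\bar t$ is a tuple of messages. All tuples have one fixed length, and shorter ones are padded with a constant.

- $\mathsf{enc}(\kappa,\bar t)$ returns $n$ if the table has an entry $(\kappa,\bar t,n)$. Otherwise it adds such an entry, with a fresh name $n$, and returns $n$. We call $n$ the *token* of the entry.
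- $\mathsf{dec}(\kappa,u)$ returns $\bar t$ if $(\kappa,\bar t,u)$ is an entry, and fails otherwise.
- $\mathsf{derive}(\kappa,\bar t)$ behaves like $\mathsf{enc}$, but has its own entries and returns key atoms.

A token stands for a ciphertext, a MAC or a keyed hash. A MAC is checked by decrypting and comparing. The symbol $\mathsf{next}$ models a hash chain and $\mathsf{derive}$ models a ratchet. Session keys are ordinary messages.

### 2.3. A generic class of stateful protocols

**Definition 1.** A *role* has finitely many control states and finitely many registers. Its *memory* consists of a control state and a key in each register. Its program is a finite rooted acyclic graph. Each non-terminal node gives, for each control state, a list of *rules*, the last of which has an empty guard. A rule consists of:

- a *guard*, which is a sequence of applications of symbols, decryptions, and equality or disequality tests;
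- an *action*, which is a sequence of nonce generations, applications of constructors, and encryptions;
- a public *label*, a tuple of outputs, and a successor node;
- an *update*, which sets the control state and simultaneously gives each register the value $y$ or $\mathsf{next}(y)$, for a register $y$ of the role, or the value $\mathsf{derive}(\kappa,\bar t)$.

A rule has at most one derivation, and one component of its tuple $\bar t$ must be a nonce of the current session. Variables stay bound for the rest of the session. Each key argument is the content of a register at the start of the current step or of an earlier step of the session.

A *step* of a session is atomic. The session receives a tuple and fires the first rule whose guard succeeds. Different rules may have the same label, so the attacker need not learn which one fired.

**Definition 2.** A *protocol* $\Pi$ consists of finitely many roles, each declared *concurrent* or *sequential*, together with their initial memories and a *mode*. If $\mathsf{next}(\kappa)$ is initially in some register, then so is $\kappa$. Each *identity* has its own copy of these memories, with fresh key atoms.

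The *dedicated* mode imposes nothing more. In the *central* mode there are two roles, tag and reader, and the reader has the following form.

- Its first step only outputs a fresh nonce, by the same rule in every control state. No later step refers to the registers at that step.
- At its second step, every rule but the last decrypts the first input and has a label other than $\mathsf{reject}$. The last rule has label $\mathsf{reject}$, does nothing and ends the session.

A protocol is *stateless* if no update changes the memory.

**Example 1.** Here is a variant of LAK [15] with tuples in place of exclusive or, with distinct constants in the two hashes, and with its key update. The mode is central and the tag is sequential. Initially the tag holds $x=k$ and the reader holds $(\mathit{old},\mathit{new})=(k,\mathsf{next}(k))$.

$$
\begin{array}{ll}
R\to T: & r\\
T\to R: & \mathsf{enc}(x,(1,r,n)),\ n\\
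R\to T: & \mathsf{enc}(\kappa,(2,r,n))
\end{array}
$$

The reader checks the second message with $\kappa=\mathit{old}$ and then with $\kappa=\mathit{new}$. If the latter check succeeds, it sets $(\mathit{old},\mathit{new}):=(\mathit{new},\mathsf{next}(\mathit{new}))$. Both accepting rules have the same label. The tag sets $x:=\mathsf{next}(x)$ if the third message is valid under $x$.

## 3. Modelling security properties

### 3.1. Trace equivalence

A *test* is a finite sequence of attacker instructions over message variables. An instruction may:

- generate a name or apply a symbol;
- assert an equality, a disequality, or the failure of an application;
- issue a *command*, which makes a designated session of a designated role take a step on given inputs, asserts the label, and binds the outputs.

A *machine* is a system that executes commands. It *passes* a test if it has a run in which every instruction succeeds. In a composition $X\parallel Y$, the sessions are divided between two machines with separate tables and identities.

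Our machines have finitely many runs, up to renaming, on a given sequence of commands. One test can therefore collect an assertion against each of these runs. Passing the same tests thus coincides with the usual trace equivalence, defined through static equivalence of frames.

### 3.2. Unlinkability

The machine $\mathcal M_\Pi$ has one table. It chooses an identity for each session nondeterministically, and runs the session on the memory of that identity and role. Two constraints apply.

- *Sequentiality.* Two sessions of a sequential role with the same identity do not overlap, where a session lasts from its first to its last step in the run. For a sequential central reader, this applies regardless of identities.
- *Routing*, in central mode only. If the first input of a reader's second step is a token under a key of some identity, then the session has that identity.

Routing models the search through the database. A reader that receives no token is rejected under every identity.

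The machine $\mathcal S_\Pi$ has one more constraint. In dedicated mode, each identity has at most one session of each role. In central mode, each identity has at most one tag session. In central mode $\mathcal S_\Pi$ is deterministic, up to renaming and to the identities of rejected readers.

**Definition 3.** $\Pi$ is *unlinkable* if $\mathcal M_\Pi$ and $\mathcal S_\Pi$ pass the same tests.

Every run of $\mathcal S_\Pi$ is a run of $\mathcal M_\Pi$. An *attack* is therefore a test passed by $\mathcal M_\Pi$ and not by $\mathcal S_\Pi$.

### 3.3. Discussion

The dedicated mode follows [12], where all roles are treated alike. The central mode follows [4], and it also detects desynchronisation: the real reader may reject a genuine tag that the ideal reader accepts.

Our attacker addresses sessions individually, as if each had its own channel, and he may abandon a session. In [12], sessions of a role share their channels. We use trace equivalence throughout. Bisimilarity gives a different notion [13].

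## 4. Our approach

### 4.1. Confinement

A session *uses* an entry if a rule that it fires creates or finds that entry. Guards that fail do not count. The *clusters* of a run are the connected components of the graph that joins sessions using a common entry. Distinct identities have distinct keys, so each cluster lies within one identity.

**Definition 4.** $\Pi$ is *$c$-confined* if every cluster of every run of $\mathcal M_\Pi$ has at most $c$ sessions.

### 4.2. Erasure

A key is *held* if it is in a register of some role. A step *revives* a key if it stores a key that was held earlier but is not held just before the step.

**Definition 5.** $\Pi$ is *erasing* if no run of $\mathcal M_\Pi$ revives a key.

A pending session may still use an erased key. Roles that follow the same chain at a bounded distance are also covered, by adding unused registers that keep the last few keys.

### 4.3. Skeletons and schedules

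Fix $c\ge1$. Let $b\ge1$ bound the number of keyed operations ($\mathsf{enc}$, $\mathsf{dec}$, $\mathsf{derive}$) in one rule, and put

$$B=(b+1)\,c .$$

A skeleton records what a small group of sessions does to the memory, and omits all messages.

**Definition 6.** An *event* consists of a session, a control state, a rule for that state, a key symbol for each register of the role, and a key symbol for the derived key if there is one. A *skeleton* is a sequence of events such that:

- at most $B$ sessions occur;
- the rules of each session follow its program from the root;
- the symbol of a derived key first occurs as a derived key.

Within an event, the register symbols come first and describe the memory before the step.

There are finitely many skeletons, up to renaming of sessions and symbols.

For a skeleton $\sigma$, the machine $\mathcal O_\sigma$ has its own table and executes the listed steps in order. It takes the control states from $\sigma$ and uses the symbols as keys. It performs derivations but otherwise ignores updates. It blocks if the rule selected is not the listed one. It also blocks unless two derivations use the same entry exactly when they have the same symbol. A test is *complete* for $\sigma$ if it commands all the steps of $\sigma$.

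**Definition 7.** A skeleton $\sigma$ is *feasible* if $\mathcal O_\sigma$ passes a complete test. It is *bad* if $\mathcal O_\sigma$ passes a complete test that produces a cluster of more than $c$ sessions, or that $\mathcal S_\Pi$ does not pass.

These are questions about at most $B$ sessions. They are the only place where the equational theory enters.

**Definition 8.** A *schedule* is an interleaving of prefixes of finitely many copies of feasible skeletons. The copies have disjoint sessions, and in each copy the symbols are replaced injectively by keys. Starting from the initial memory of one identity, we require that:

1. each event finds its control state and register contents in the memory, which its rule then updates;
2. a derived key that is new in its copy is a fresh atom;
3. sessions of a sequential role do not overlap.

A schedule is *alarming* if it revives a key or contains a complete copy of a bad skeleton.

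### 4.4. Main result

A run of $\mathcal M_\Pi$ passing a test is *faulty* if it has a cluster of more than $c$ sessions, or revives a key, or the test is an attack.

**Theorem 1.** *Let $\Pi$ be a protocol in the sense of Definition 2, in either mode and over any term algebra, and let $c\ge1$. There is a number $N$, computable from $c$ and the syntax of $\Pi$ and independent of the interpretation of the symbols, such that the following are equivalent.*

1. *$\Pi$ is $c$-confined, erasing and unlinkable.*
2. *No schedule is alarming.*
3. *No run of $\mathcal M_\Pi$ with one identity and at most $N$ steps is faulty.*

*If $\Pi$ is stateless, "$N$ steps" may be replaced by "$B$ sessions". The theorem also holds with unlinkability removed from (1), if the clauses about $\mathcal S_\Pi$ and attacks are removed from the definitions of bad and faulty.*

The proof has two directions. In a confined run, the attacker can simulate all clusters but one, so clusters can be replaced by ideal ones in turn. Conversely, each skeleton in a schedule can be driven by its own test. The sessions that prepare the memory then exchange no data with the sessions under attack. This is why messages can be omitted from schedules without loss.

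For a syntactic class of protocols, confinement follows from unlinkability. Call $\Pi$ *open* if it has no derivation and each label determines a set of input positions and a set of output positions, as follows. In every rule with that label, the decrypted messages are exactly the inputs at those positions, and the results of encryptions are exactly the outputs at those positions.

**Proposition 1.** *Let $\Pi$ be in dedicated mode.*

*(a) If $\Pi$ is open, a run with two sessions of one role in the same cluster yields an attack with the same commands.*

*(b) If $\Pi$ is stateless and has no such run, then it is unlinkable.*

*Proof.* (a) Each use of an entry exposes its token as an input or an output. Extend the test by asserting the equality of all such components that carry the same token. A run of $\mathcal S_\Pi$ passing this test has the same labels. These components are therefore again tokens of entries used by the same sessions. Equal tokens belong to one entry, so the whole cluster has one identity. This is impossible in $\mathcal S_\Pi$.

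(b) Apply Lemma 2 of the appendix to the clusters, with $c$ the number of roles. Each resulting machine runs at most one session per role on a private copy of the initial memory. Together they form a run of $\mathcal S_\Pi$. ∎

For an open dedicated protocol with $d$ roles we may thus take $c=d$. If it is erasing and linkable, it has an attack with at most $N$ steps. If it is stateless and linkable, it has an attack with at most $(b+1)d$ sessions.

## 5. Mechanization

### 5.1. Searching for an alarming schedule

Definition 8 makes sense for any prefix-closed set $\mathcal F$ of skeletons regarded as feasible, and any subset $\mathcal B\subseteq\mathcal F$ regarded as bad.

**Proposition 2.** *Given $\mathcal F$ and $\mathcal B$, one can decide whether an alarming schedule exists. One can also compute a number $N$ such that, for all $\mathcal F$ and $\mathcal B$, a shortest alarming schedule has at most $N$ steps whenever one exists.*

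*Proof.* We summarise a schedule that is not yet alarming by a *control* and a multiset of *items*, both taken from finite sets. The control records:

- the control state of each role, and which registers hold equal keys;
- for each register, with key $\kappa$, whether $\mathsf{next}(\kappa)$ has never been held, is no longer held, or is held now and by which registers;
- for each sequential role, whether some session has performed its first but not its last event in its skeleton.

The last bit forbids the start of another session of that role. This loses no schedule, since by prefix closure all copies can be taken complete.

Each unfinished copy gives an item $(\sigma,j,\lambda)$, where $j$ is the number of events performed. The partial map $\lambda$ sends a register to the symbol of its key, if that key has already occurred in the copy. New items $(\sigma,0,\emptyset)$ with $\sigma\in\mathcal F$ are always available.

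The next event of an item can be appended exactly when its control state and sequentiality are respected and its register symbols fit. They fit when they have the equality pattern of the registers, agree with $\lambda$ where it is defined, and are new in $\sigma$ elsewhere. We then extend $\lambda$ to all registers holding these keys.

Each key stored by the event is held now, or has never been held, or is being revived. The summary determines which case occurs.

- A copied key is held.
- For $\mathsf{next}(y)$, the control gives the answer.
- A derived key with a new symbol is fresh.
- A derived key with an old symbol was stored when it was first derived. It is still held exactly when its symbol is in the range of $\lambda$.

A key that has never been held has occurred in no copy, and its successor has never been held either. Hence, unless the alarm is raised, the new control and the new item are determined by the old ones. Every other item is updated on its own: its map $\lambda$ follows the held keys to their new registers and is undefined on new keys. So the summaries form a transition system that describes schedules exactly, up to the first alarm.

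Let $U_n$ be the set of configurations (a control and a multiset of items) from which the alarm can be raised within $n$ steps. Extra items never disable a step, so $U_n$ is upward closed for multiset inclusion. Items that take no step can be deleted, so the minimal elements of $U_n$ have at most $n$ items and can be computed.

By Dickson's lemma, $U_n=U_{n+1}$ for some $n$, and the sequence is constant from the first such $n$. An alarming schedule exists exactly when this $U_n$ contains the initial configuration, and then one has at most $n$ steps. Let $N$ be the largest such index over the finitely many pairs $(\mathcal F,\mathcal B)$. ∎

### 5.2. The decision procedure

**Theorem 2.** *Suppose that the term algebra is given by a subterm convergent constructor-destructor rewrite system, or consists of exclusive or and finitely many constants. Given a protocol $\Pi$ as in Definition 2 and a number $c$, one can decide whether $\Pi$ is $c$-confined and erasing. If it is, one can decide whether it is unlinkable.*

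The keyed primitives of Section 2.2 are available in both cases.

*Proof.* By Theorem 1, it suffices to look for faults in each of the finitely many sequences of at most $N$ addressed sessions.

For the first kind of algebra, we use the theorem of [5] that trace inclusion is decidable for applied pi calculus processes without replication. That result allows else branches and private channels. Once the sequence and the identities are fixed, a machine is such a process, because rule selection and table lookups unfold into nested conditionals. The branch taken determines the keys, the clusters and the revivals. Branches that violate a constraint stop.

The machine $\mathcal S_\Pi$ is a finite choice among these processes, encoded with a private channel. The attacker's names are public constants. An attack is then a failure of trace inclusion. To detect the other faults, add an output on the branches concerned and compare with the original process.

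For exclusive or, messages form a vector space over the field with two elements. Each of the $m$ input components is a sum of constants, earlier outputs and attacker names. A linear bijection on the span of the attacker names is an automorphism of the algebra, and it preserves the runs of both machines. Hence $m$ attacker names suffice, and there are finitely many choices of inputs. For each choice we list the runs and compare their labels. We also compare the linear relations among outputs, constants and attacker names, which determine all assertions. ∎

## 6. Case studies

The examples below are analysed by hand. We have not implemented the procedure.

### 6.1. Hash-Lock, Feldhofer and BAC

These protocols, described in [12], are stateless. They are open when acceptance is visible. By Proposition 1 and Theorem 1, their unlinkability in dedicated mode is equivalent to the absence of an attack with $2(b+1)$ sessions. The same holds for variants that combine nonces by exclusive or, or by any other public operation, before applying the keyed primitives.

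### 6.2. LAK with its key update

The protocol of Example 1 is 2-confined. Each session uses entries for a single pair $(r,n)$. A reader does so only if $r$ is its own nonce, and a tag only if $n$ is.

It is also erasing, because $x\in\{\mathit{old},\mathit{new}\}$ is invariant. The reader advances only after the tag has used $\mathit{new}$. The tag advances only after a reply under $x$, which leaves $\mathit{old}=x$. Every stored key is thus held already or has never been held.

Theorem 2 therefore applies. With a concurrent reader there is an attack. Withhold a tag's answer, run two complete sessions, and then deliver the answer. The real reader has discarded the key and rejects, while the ideal reader accepts. Here the bad skeleton has two sessions, and two further skeletons are needed to schedule it.

With a sequential reader the protocol is unlinkable. The reader's memory cannot change between its challenge and its decision. By the invariant, it accepts exactly the tags' answers to that challenge. A tag accepts exactly the reply to its own answer, and all outputs are fresh names. Nothing observable depends on the identities.

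### 6.3. PACE

In [12, Section 7.1.2], well-authentication is shown to fail for PACE under the full Diffie–Hellman equations, because the attacker can raise both shares to a common power. That method therefore gives no verdict on sequential PACE in this theory.

We model the encrypted nonce as a random block $z$, since the cipher is a permutation. We model the new generator as

$$G=\mathsf{enc}(k,(z,Y^e)),$$

where $e$ is the session's first exponent and $Y$ is the share it receives. The reader sends $g^e$ before receiving $Y$, and the tag draws $e$ afterwards. The rest of the protocol uses $G$ but not $k$. The algebra has pairs, free symbols, an abelian group of exponents, and the equations $(x^y)^z=x^{yz}$ and $x^1=x$.

**Proposition 3.** *In this model, in dedicated mode and with both roles sequential, PACE is unlinkable.*

*Proof.* Each session uses at most one entry. By Proposition 1(b), it suffices to show that two sessions of one role never use the same entry $(z,Z)$. If they did, the earlier one would have computed $Z$ before the later one drew its exponent $e$. The later one would then have received $Y=Z^{e^{-1}}$, whose normal form has $e$ as a factor of the exponent with multiplicity $-1$.

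But $Y$ is computed from $g^e$ and names other than $e$. In the normal form of such a message, $e$ occurs only as a factor of multiplicity $1$ in exponents, since every operation preserves this property. ∎

## 7. Limitations of our approach

### 7.1. Tightness of our conditions

**Theorem 3.** *In dedicated mode, over algebras with only free symbols:*

*(a) Unlinkability is undecidable for stateless, hence erasing, protocols with one role, one step and no guard.*

*(b) Unlinkability is undecidable for 3-confined protocols with two roles.*

*(c) Unlinkability is not primitive recursive for 1-confined erasing protocols with one role. No primitive recursive function can serve as $N$ in Theorem 1.*

*Proof.* All roles below are concurrent.

**(a)** Let $(u_i,v_i)_i$ be an instance of Post's correspondence problem, and read words as compositions of two free unary symbols. Call a pair *derivable* if it has the form $(u_{i_1}\cdots u_{i_l}(0),\,v_{i_1}\cdots v_{i_l}(0))$ with $l\ge1$. Write $F(\ldots)$ for $\mathsf{enc}(k,(\ldots))$.

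On input $(x,y,r,a,a')$, a session draws nonces $n$, $n_i$ and $n_i'$. It outputs the first two lines below for every $i$, and then the third.

$$
\begin{array}{l}
n_i,\quad F(1,n_i,u_i(0),v_i(0),0)\\[1mm]
n'_i,\quad F\big(1,n'_i,u_i(x),v_i(y),F(2,n'_i,a)\big),\quad F\big(2,n'_i,F(1,r,x,y,a')\big)\\[1mm]
F(2,n,a),\quad F\big(2,n,F(1,r,x,x,a')\big)
\end{array}
$$

Fix an identity. The attacker *certifies* $(x,y)$ if he can compute $r,a,a'$ such that $a$ is the token $F(1,r,x,y,a')$. The first line certifies the initial pairs. If the input certifies $(x,y)$, the last output of the second line equals $F(2,n_i',a)$, and that line certifies $(u_i(x),v_i(y))$. Hence every derivable pair can be certified.

Conversely, suppose that $r,a,a'$ certify a pair. By (A2), every token that the attacker computes is an output. If $a$ comes from a first line, the pair is derivable.

Otherwise $a$ comes from the second line of a session with some input $(\tilde x,\tilde y,\tilde r,\tilde a,\tilde a')$. Then $a'=F(2,n'_i,\tilde a)$ is also an output, and it can only be the last output of that line. It follows that $\tilde a=F(1,\tilde r,\tilde x,\tilde y,\tilde a')$. So $(\tilde x,\tilde y)$ was certified earlier, and we conclude by induction.

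Every output token has a nonce of its own step in second position. The outputs are therefore new and pairwise distinct names, with one exception: the last two coincide when the input certifies $(x,x)$. This never happens in $\mathcal S_\Pi$, where the key is new. Thus the protocol is linkable exactly when the instance has a solution.

**(b)** Take a deterministic queue machine that starts with an empty queue and does not halt within one transition. Role $P$ has the control of this machine, and role $Q$ is either idle or busy. They share a static key $k$ and hold chain keys $x$ and $y$, initially equal. Below, $\alpha$ ranges over letters.

A session of $P$ has two steps.

1. It receives $r$. If the machine is to write $\alpha$, the session makes that transition, outputs $\mathsf{enc}(x,(\alpha,r))$, sets $x:=\mathsf{next}(x)$ and becomes inert. Otherwise it outputs a nonce $n$.
2. If the machine is to read and the input decrypts under $k$ to $(\alpha,n,r')$ for some $r'$, the session reads $\alpha$ and outputs $\mathsf{enc}(k,(\mathsf{ack},n,r'))$.

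A session of $Q$ has three steps.

1. It outputs a nonce $r$.
2. It receives $(u,n)$. If $Q$ is idle and $\mathsf{dec}(y,u)=(\alpha,r)$, the session outputs $\mathsf{enc}(k,(\alpha,n,r))$, sets $y:=\mathsf{next}(y)$ and makes $Q$ busy.
3. If the input decrypts under $k$ to $(\mathsf{ack},n,r)$, it makes $Q$ idle.

A session whose check fails becomes inert. An inert session takes its remaining steps without effect. Steps with no specified output emit a fresh nonce. All labels are equal, except that steps of $P$ in the halting state have label $\mathsf{halt}$.

A cluster contains at most one session of $Q$, one writing session and one reading session. The chain forces $Q$ to take the letters in order. The nonces and acknowledgements prevent duplication and skipping. Thus $P$ follows the computation of the machine, and the attacker can drive it to the end by relaying messages.

All outputs are fresh names, and $\mathcal S_\Pi$ never shows $\mathsf{halt}$. So the protocol is linkable exactly when the machine halts.

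**(c)** Control-state reachability is not primitive recursive for counter machines with increments, decrements and resets but no zero tests [17]. We may assume that the target needs more than two transitions. The role has the control of the machine and one register $x_i$ per counter, initially holding distinct atoms.

At each step the attacker requests a transition by a constant. The first step of a session may increment counter $i$, by computing and keeping $\mathsf{enc}(x_i,n)$ for a fresh $n$. It may instead reset the counter, by $x_i:=\mathsf{next}(x_i)$. The second and last step may decrement counter $i$ if the kept token decrypts under the current $x_i$. Other requests have no effect. Nothing is output, and the label shows only whether the target has been reached.

Counter $i$ is represented by the pending sessions that hold a token under $x_i$. Wasting a session lowers a counter, which makes no new control state reachable. The protocol is 1-confined and erasing, and it is linkable exactly when the target is reachable. Runs of a given length can be searched in primitive recursive time in this algebra, which gives the claim about $N$. ∎

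### 7.2. Class of protocols

Our class does not contain that of [12]. We exclude secrets shared between identities, long-term secrets that occur in messages, and long-term private keys of asymmetric schemes. DAA is therefore not covered. The memory cannot store arbitrary messages.

Protocols that accept one message in arbitrarily many sessions are not confined. Protocols in which one role recomputes a hash chain arbitrarily far behind another are not erasing. Finally, for theories outside Theorem 2, such as Diffie–Hellman, we reduce the unbounded problem to a bounded one but do not decide the latter.

## 8. Conclusion

For protocols whose memory consists of symmetric keys and a finite control, confinement and erasure make unlinkability exactly reducible to two simpler problems. One concerns the cryptography of at most $B$ sessions. The other is a coverability problem that does not involve messages. The same reduction checks the two conditions.

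The bound $N$ is necessarily huge in general, so an implementation should classify skeletons with a bounded-session tool and then search for schedules. It would also be useful to admit public-key readers and harmless replays.

## Appendix

We prove Theorem 1. Fix $\Pi$ and $c$, and write $\mathcal M$ and $\mathcal S$ for $\mathcal M_\Pi$ and $\mathcal S_\Pi$.

### A. Splitting a run

The first lemma moves part of a system into the attacker.

**Lemma 1.** *Let $Y$ be a composition of machines of the form $\mathcal O_\sigma$ or $\mathcal S$. Suppose that $X\parallel Y$ passes a test $T$. Then there is a test $T'$, whose commands are those of $T$ addressed to $X$, such that:*

- *$X$ passes $T'$ with the same steps;*
- *whenever a machine $X'$ passes $T'$, the composition $X'\parallel Y$ passes $T$.*

*Proof.* Fix a run passing $T$. In this run, $Y$ handles messages only by generating names, applying public symbols and comparing values. In particular, a table lookup or a routing check is a finite series of comparisons with values computed earlier by $Y$.

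Replace each command to $Y$ by the operations that $Y$ performed for it. Assert the outcome of every comparison and every application, including those in failed guards. This gives $T'$, and the first claim is immediate.

Suppose that $X'$ passes $T'$. The inserted instructions may now compute different messages, but all their outcomes are the same. With the same choice of identities, these outcomes determine the same rules, table hits, keys and labels. They therefore describe a run of $Y$, which together with the run of $X'$ passes $T$. ∎

**Lemma 2.** *Consider a run of $\mathcal M$ passing $T$, in which routing need not hold. Partition its sessions into sets $g_1,\ldots,g_m$, each of which is a union of clusters of one identity and has at most $B$ sessions. Let $\sigma_i$ list the steps of $g_i$, with the actual keys as symbols. Then:*

1. *each $\sigma_i$ is a feasible skeleton;*
2. *$\mathcal O_{\sigma_1}\parallel\cdots\parallel\mathcal O_{\sigma_m}$ passes $T$, with the same clusters;*
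3. *the steps of each identity form a schedule made of complete copies of its skeletons $\sigma_i$.*

*Proof.* Every entry used by a session of $g_i$ was created in $g_i$, since its creator also uses it. In particular, a key derived in $g_i$ was a fresh atom when $g_i$ first derived it. Hence $\sigma_i$ is a skeleton and condition 2 of Definition 8 holds.

Give each $g_i$ the entries that it created, and follow the run step by step. A guard that succeeds with part of the table succeeds with the whole table. So guards that failed still fail. The rule that fired finds all the entries that it found before, and creates the same new ones. This proves item 2.

Feasibility follows from Lemma 1 with $X=\mathcal O_{\sigma_i}$. Conditions 1 and 3 of Definition 8 hold in every run of $\mathcal M$. ∎

### B. Combining independent tests

Call tests $T_1,\ldots,T_m$ *independent* if they share no variable and no session. We call $T_i$ with its sessions *part $i$*. Different parts may still use the same entry, for instance by encrypting the same constant. The next lemma shows that no part can notice this.

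**Lemma 3.** *Consider a joint execution, with one table, of an interleaving of independent tests. Execute part $i$ alone with a private table, giving each step the control state and keys that it has in the joint execution. Then, instruction by instruction:*

- *the same instructions succeed and the same rules fire;*
- *two operations of part $i$ use the same entry in one execution exactly when they do in the other.*

*Moreover, no derivation entry is used by two parts.*

*Proof.* We maintain an injective map $\rho$ from the names of the solo execution to those of the joint one. It sends nonces and attacker names to their counterparts, and tokens to tokens. It satisfies three properties.

1. Each value of part $i$ in the joint execution is the image of its solo value.
2. The image of each solo entry is a joint entry.
3. Each joint encryption entry whose token is in the range of $\rho$ is such an image.

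Name generation extends $\rho$. Applications and comparisons agree by (A1). Steps of other parts preserve property 3, because new entries have fresh tokens.

A decryption that succeeds alone succeeds jointly, by property 2. If it succeeds jointly, its argument is a token built from the range of $\rho$. By (A2) that token is in the range, so the decryption succeeds alone by property 3. The results correspond.

An encryption that finds a solo entry finds its image jointly. Suppose instead that it creates a solo entry with token $n'$, and let $n$ be the joint result. If $n$ were in the range of $\rho$, property 3 and (A1) would give an earlier solo entry with the same key and tuple. So $n$ is not in the range, and we set $\rho(n')=n$.

Finally, the tuple of a derivation has a nonce of the calling session as a component. This nonce is outside the range of the map of any other part. By (A2), no other part computes it. Derivation entries are therefore not shared between parts, and within part $i$ they agree by (A1). The claim about equal entries follows from the injectivity of $\rho$. ∎

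**Lemma 4.** *If $\mathcal S$ passes an interleaving of independent tests, then it passes each of them.*

*Proof.* Run part $i$ alone with the same identities. By Lemma 3, it suffices to check that the constraints still hold, and that its steps find the same memories whenever these matter.

Derivation entries are not shared between parts. So a memory that is modified only by part $i$ evolves in the same way. In dedicated mode, each memory is accessed by a single session, and we are done. The same holds for tags in central mode.

In central mode, the reader memory of an identity $u$ is modified only by accepted readers. Suppose that part $j$ contains an accepted reader of $u$. By Lemma 3, the token that it decrypts was produced earlier by an encryption in part $j$, under a key of $u$. Readers encrypt nothing before they are accepted. The first such encryption in part $j$ is therefore made by the unique tag session of $u$.

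Thus all accepted readers of $u$ lie in the part of that tag session. If this is part $i$, the memory evolves in the same way. Otherwise the solo table of part $i$ has no entry of $u$, and its readers of $u$ are rejected whatever the memory.

Routing holds because solo tokens map to joint tokens under the same key. Sequentiality is inherited by subsequences. ∎

### C. Final proof

Clearly (1) implies (3). We prove that (3) implies (2) and that (2) implies (1).

**(3) implies (2).** Suppose that an alarming schedule exists. By Proposition 2, there is one with at most $N$ steps. If $\Pi$ is stateless, there is no revival and the memory is constant. A complete bad copy is then an alarming schedule by itself, with at most $B$ sessions.

For each copy, choose a test that witnesses feasibility, or badness if the copy is complete and bad. For an incomplete copy, truncate the test after the events that the schedule performs. Make these tests independent by renaming, and interleave them in the order of the schedule. Call the result $T$.

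Run $T$ against $\mathcal M$ with a single identity, so that routing is trivial. We show by induction that the run follows the schedule. If it has done so up to some point, each part has seen the control states and the pattern of keys given by its skeleton. Its solo execution is therefore the chosen run of $\mathcal O_\sigma$. By Lemma 3, the next instruction succeeds and any step fires the listed rule.

A derivation with an old symbol repeats the corresponding earlier entry of its part. A derivation with a new symbol creates an entry, since parts share none, and so returns a fresh atom. The memory is thus updated as in the schedule.

So $\mathcal M$ passes $T$, and the run is faulty in each case.

- If the schedule revives a key, so does the run.
- If the bad copy produces a cluster of more than $c$ sessions, Lemma 3 shows that the run has one too.
- If $\mathcal S$ does not pass the test of the bad copy, Lemma 4 shows that $T$ is an attack.

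**(2) implies (1).** Assume that no schedule is alarming.

*Confinement.* Suppose that some run has a cluster of more than $c$ sessions, and stop at the first step that creates one. This step joins the cluster of the acting session with at most $b$ others. All clusters therefore have at most $B$ sessions. Apply Lemma 2 to the partition into clusters. By Lemma 1, the skeleton of the large cluster is bad. Its identity gives an alarming schedule, a contradiction.

*Erasure.* Lemma 2 now applies to the clusters of every run. A revival would give an alarming schedule.

*Unlinkability.* Let a run of $\mathcal M$ pass $T$, and take any partition as in Lemma 2. Each $\sigma_i$ occurs completely in a schedule, so it is not bad. Hence $\mathcal S$ passes every complete test that $\mathcal O_{\sigma_i}$ passes. Lemma 1 lets us replace the machines $\mathcal O_{\sigma_i}$ by $\mathcal S$ one at a time. We obtain:

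$$\mathcal S\parallel\cdots\parallel\mathcal S,\ \text{with one component for each } g_i,\ \text{passes } T. \tag{$*$}$$

Let $H$ be the run given by $(*)$ for the partition into clusters. In dedicated mode, the components of $H$ have disjoint identities and keys. Their union is a run of $\mathcal S$, which therefore passes $T$.

In central mode, we compare $H$ with the deterministic run of a single machine $\mathcal S$ on $T$. Sequentiality of readers holds because $\mathcal M$ passes $T$. The two runs can first differ only when a reader $s$ receives, at its second step, a token from another component. Let $g$ be the cluster of that component.

In $H$, the session $s$ is rejected, since the token is not in its own table. If the single machine also rejects it, nothing changes. Suppose then that $s$ is the first such reader that the single machine accepts.

Since $H$ passes $T$, the test expects $\mathsf{reject}$ at this step. So $s$ was also rejected in the run of $\mathcal M$. There it used no entry and changed no memory, and it forms a cluster by itself.

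In that run of $\mathcal M$, give $s$ the identity of $g$. It is still rejected: if its input is a token of that identity, then it already had that identity by routing, and otherwise every decryption of its input fails. The set $g\cup\{s\}$ has at most $c+1\le B$ sessions. Since Lemma 2 does not require routing, $(*)$ also holds for the partition in which $g$ and $\{s\}$ are merged. Let $H'$ be the resulting run.

The components are deterministic, and the first step of $s$ only outputs a nonce. So $H'$ agrees with $H$, up to renaming, until the second step of $s$. At that step $s$ lies in the component of $g$, which holds the same entries and the same memory for the token's identity as the single machine does. Hence $s$ is accepted in $H'$. This contradicts the fact that $H'$ passes $T$. The two runs therefore never differ, and $\mathcal S$ passes $T$.

The version of the theorem without unlinkability has the same proof, with the arguments about $\mathcal S$ omitted. ∎
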